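# Optimal memory and superlinear pattern recall in feed-forward layered neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the layered network of $N$ binary units per layer whose synapses are bilinear in $p\le N^2$ random patterns. The matrix that couples the patterns is arbitrary, provided it is chosen independently of them. We prove that, at any temperature, the overlaps on layer $L$ carry at most $C(N/L+N^{2/3}\ln^2N)$ nats about the input. For depths polynomial in $N$, a layer-independent rule attains this bound up to logarithmic factors. At large depth that rule consists of pattern sequences closed into cycles through a small restoring block. We also construct a layer-dependent rule that identifies any one of $N^{5/3-o(1)}$ random patterns from a noisy cue, at polynomial depths $L\ge N^{1/3}\ln^2N$, in the sense that the cued pattern has the largest final overlap.

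## I. Introduction

Hebbian synapses associate each pattern with itself, and adding associations between different patterns allows a network to process sequences [1]. The resulting rules are specified by a matrix $A$ in pattern space, and they have been solved for several choices of this matrix [2–5]. In the feed-forward layered network of Domany, Kinzel and Meir, the Hebbian choice $A=I$ saturates at $0.269N$ patterns [2].

Metz and Theumann [6] studied the layered network with a matrix made of a small block and a large one, each mixing Hebbian and sequential terms. They found that the noise generates a hierarchy of correlations, and that mixture states occupy much of the phase diagram. They also found that changing the large block raises the critical load for retrieval within the small block from $0.269$ to $0.6438$. The matrix can therefore be designed to improve the network. We ask how much a deep layered network can remember with the best possible matrix.

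We first measure memory by the information that the final overlaps carry about the input. This counts single patterns, mixtures, cycles and non-stationary states alike. For at most $N^2$ patterns and depth $L$ polynomial in $N$, we show that the optimum over all matrices is

$$
N/L+N^{2/3}
$$

up to logarithmic factors, at every temperature. The upper bound (Theorem 1) holds at all depths and allows a different matrix on each layer. The lower bound (Theorem 2) needs only one matrix. By comparison, retrieving one pattern out of $0.269N$ conveys about $\ln N$ nats.

The same construction removes the linear limit on the number of patterns. With a layer-dependent rule and polynomial depth at least $N^{1/3}\ln^2N$, the network identifies the cued pattern among $N^{5/3-o(1)}$ stored ones (Theorem 3). Here identification means that the correct overlap is the largest one. That overlap tends to zero with $N$.

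Superlinear storage is known for many-body interactions [7] and for weights fitted to the data [8]. The closest constructions to ours are those of Hänni et al. [9] and Adler and Shavit [10], who simulate wide circuits with few active bits in specially wired networks. In our setting all the stored bits are active, and the synapses must keep the bilinear form. Routing memories through a fixed set of auxiliary states is the idea of the scaffold of Ref. [11], and periodic restoration of a signal goes back to von Neumann [12]. Known bounds on the decay of information with depth rely on noise in the units or on an additive channel noise [13–15]. They do not give Theorem 1, which includes deterministic units.

Section II defines the model. Section III derives the estimates on the noise and the signal that we need. Section IV states and proves the theorems, and Section V discusses their scope.

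## II. The model

There are layers $l=0,\dots,L$, each with $N$ units $\sigma_i(l)=\pm1$. The pattern components $\xi_i^\mu(l)$, $\mu=1,\dots,p$, are independent fair signs. A *rule* is a deterministic sequence of real $p\times p$ matrices $A_l$. It defines the synapses

$$
J_{ij}(l)=\frac1N\sum_{\mu,\rho=1}^p\xi_i^\mu(l+1)\,(A_l)_{\mu\rho}\,\xi_j^\rho(l). \tag{1}
$$

Given the patterns and layer $l$, the units of layer $l+1$ are independent, with means $f\big(\sum_jJ_{ij}(l)\sigma_j(l)\big)$. Here $f(x)=\tanh(x/T)$ for $T>0$, and $f=\operatorname{sgn}$ for $T=0$, with $\operatorname{sgn}0=0$. The rule of Ref. [6] has diagonal blocks $\nu I+(1-\nu)S$ and $bI+(1-b)S$, where $S$ is a cyclic shift.

The overlap vector $m_l\in\mathbb R^p$ has components

$$
m_l^\mu=\frac1N\sum_i\xi_i^\mu(l)\sigma_i(l).
$$

A message $W$ is encoded in $\sigma(0)$. The encoding may use the patterns of layer $0$, but the message and the input are independent of all later patterns and updates. The memory of the network is the mutual information $I(W;m_L)$.

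The patterns of the hidden layers are thus part of the channel and are unknown to the observer. An observer who sees both $\sigma(L)$ and the patterns of layer $L$ learns at most $I(W;m_{L-1})$.

Throughout, $N$ is large, $|\cdot|$ is the Euclidean norm, $D(\cdot\|\cdot)$ is relative entropy, and $C,c$ are positive constants.

## III. Dynamics of the network

The field on unit $i$ of layer $l+1$ is $h\cdot\xi_i(l+1)$, where $h=A_lm_l$. Since $f$ is odd, the vectors $\eta_i=\sigma_i(l+1)\xi_i(l+1)$ are, given the past, independent with common law

$$
\operatorname{Prob}(\eta)=2^{-p}[1+f(h\cdot\eta)],\qquad \eta\in\{\pm1\}^p. \tag{2}
$$

Hence $m_{l+1}=N^{-1}\sum_i\eta_i$ defines a Markov chain, with conditional mean

$$
F(h)=\mathbb E[\xi f(h\cdot\xi)].
$$

Bessel's inequality gives $|F|\le1$, and monotonicity of $f$ gives $h_\mu F_\mu\ge0$. For a unit vector $u$ we have $|u\cdot\eta_i|=|u\cdot\xi_i|$. Therefore $u\cdot(m_{l+1}-F)$ is conditionally sub-Gaussian with scale $CN^{-1/2}$.

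Set

$$
k=\lceil N^{1/3}\rceil,\qquad v=(1+k^{-2})/N .
$$

We begin with the noise. The next lemma needs no separation into condensed and non-condensed patterns.

**Lemma 1.** *Let $p\le N^2$, and let $m$ be the mean of $N$ independent samples from (2). For all $h,y\in\mathbb R^p$:*

*(a) If $X=m+g/(k\sqrt N)$ with $g$ an independent standard Gaussian vector, then*
$$D\big(X\,\|\,\mathcal N(y,vI)\big)\le C\ln N+N|F(h)-y|^2 .$$

*(b) There is a law $\pi_y$, not depending on $h$, such that*
$$D(m\,\|\,\pi_y)\le C\ln N+CN|F(h)-y|^2 .$$

*Proof.* Fix $\mu$ and condition on all $\eta_i^\rho$ with $\rho<\mu$. The $\eta_i^\mu$ are then independent signs with some means $b_i$. Put $\bar b_\mu=N^{-1}\sum_ib_i$ and $s_\mu=N^{-1}\sum_ib_i^2$.

The law (2) has relative entropy at most $\ln2$ with respect to the uniform law. The chain rule and Pinsker's inequality give the first bound below. The second follows because the $b_i$ are i.i.d. with mean $F_\mu$:

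$$
\sum_\mu\mathbb Es_\mu\le2,\qquad \sum_\mu\mathbb E(\bar b_\mu-y_\mu)^2\le|F-y|^2+2/N. \tag{3}
$$

By the chain rule and convexity, the relative entropy with respect to a product law is at most the sum over $\mu$ of the expected conditional relative entropies. We bound one term and drop the index $\mu$.

(a) By (3) and $p\le N^2$, it suffices to bound the conditional relative entropy with respect to $\mathcal N(\bar b,v)$ by $C(s\ln N+N^{-2})$. This entropy is at most $\ln(1+\chi^2)$, where $\chi^2$ is the chi-square divergence.

Let $Y=N^{-1/2}\sum_i(\eta_i-b_i)$ and $G(z)=\mathbb Ee^{zY-z^2/2}$. Expansion in Hermite polynomials gives

$$
\chi^2=\sum_{j\ge1}\frac{(\mathbb E\,\mathrm{He}_j(Y))^2}{j!\,(1+k^{-2})^{j}}
=\frac{1+k^{-2}}{\pi}\int_{\mathbb C}|G(z)-1|^2e^{-(1+k^{-2})|z|^2}d^2z .
$$

Hoeffding's lemma gives $|G(z)|^2\le e^{(\operatorname{Im}z)^2}$. Hence $\chi^2\le Ck$, which settles the case $s>1/8$. The same bound shows that the region $|z|>\sqrt N$ contributes at most $Ck^2e^{-N/k^2}$.

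Suppose $s\le1/8$, so that at least half of the $b_i$ lie in $[-\frac12,\frac12]$. For these $i$, and $|z|\le\sqrt N$,

$$
|\mathbb Ee^{z\eta_i/\sqrt N}|\le e^{-c(\operatorname{Im}z)^2/N}\,\mathbb Ee^{(\operatorname{Re}z)\eta_i/\sqrt N},
$$

because the tilted sign takes both values with probability bounded below. The integrand is therefore at most $Ce^{-c|z|^2}$ on $|z|\le\sqrt N$.

Put $a=s+1/N$. For $|z|\le a^{-1/4}$, Taylor expansion gives

$$
|\ln G|\le C\big(s|z|^2+\sqrt{s/N}\,|z|^3+|z|^4/N\big)\le Ca(1+|z|^4)\le C.
$$

This disc contributes $O(a^2)$, and the remaining annulus contributes $O(e^{-c/\sqrt a})$. Thus $\chi^2\le Ca^2\le C(s+N^{-2})$.

(b) Let $\mathrm B_u$ be the law of the average of $N$ independent signs of mean $u$. Let $\pi_y$ be the product of the laws $(1-N^{-2})\mathrm B_{y_\mu^*}+N^{-2}\mathrm U$. Here $y_\mu^*$ is $y_\mu$ clipped to $[-\frac12,\frac12]$, and $\mathrm U$ is uniform on the $N+1$ possible values.

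If $s>1/8$, the conditional relative entropy is at most $\ln[N^2(N+1)]\le Cs\ln N$. Otherwise $|\bar b|<1/2$. The log-ratio of two binomial laws is affine, so the entropy is then at most

$$
\chi^2+CN(\bar b-y)^2+2N^{-2},
$$

with $\chi^2$ now taken with respect to $\mathrm B_{\bar b}$.

We use the Krawtchouk expansion, as in Ref. [16]. Put $c_i=(b_i-\bar b)/\sqrt{1-\bar b^2}$ and $\hat\eta_i=(\eta_i-\bar b)/\sqrt{1-\bar b^2}$. Symmetrizing the likelihood ratio $\prod_i(1+c_i\hat\eta_i)$ gives

$$
\chi^2=\sum_{j\ge2}e_j(c)^2\Big/\binom Nj,
$$

where $e_j$ is the elementary symmetric polynomial. Since $\sum c_i=0$ and $\sum c_i^2\le Ns$, we have $|\prod_i(1+zc_i)|^2\le e^{Ns|z|^2}$. Cauchy's estimate gives $e_j(c)^2\le(eNs/j)^j$. Hence $\chi^2\le\sum_{j\ge2}(es)^j\le Cs$, and (3) completes the proof. ∎

We turn to the signal. Write $f(x)=\mathbb E\operatorname{sgn}(x+\zeta)$, where $\zeta$ is logistic for $T>0$ and zero for $T=0$. Whenever a symmetric $\zeta$ has an integrable characteristic function $\omega$, Fourier inversion gives

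$$
F_\mu(h)=\frac2\pi\int_0^\infty\frac{\sin th_\mu}{t}\prod_{\rho\ne\mu}\cos(th_\rho)\,\omega(t)\,dt. \tag{4}
$$

Let $\Pi_H$ be the projection that sets the coordinates in $H$ to zero. The next lemma says that the signal is either almost linear or almost sparse.

**Lemma 2.** *For $p\le N^2$, every $T\ge0$ and every $h$, one of the following holds.*

*(i) There are $H$ with $|H|\le k\ln N$ and $K\ge0$ such that $|K\Pi_Hh|\le1$ and*
$$|\Pi_H(F(h)-Kh)|^2\le Ck^{-2}\ln N .$$

*(ii) There is $H$ with $|H|\le k^2$ such that $|\Pi_HF(h)|^2\le Ck^{-1}\ln^2N$.*

The proof uses the critical-index argument of Ref. [18]. The dichotomy is in the spirit of Ref. [19].

*Proof.* Order the coordinates so that $|h_1|\ge|h_2|\ge\cdots$, padding with zeros, and put $s_j^2=\sum_{\mu>j}h_\mu^2$. We use two facts. The first is the Erdős–Littlewood–Offord inequality [17]: if $h_j\neq0$, then for every interval $U$,

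$$
\operatorname{Prob}\Big(\sum_{\mu\le j}h_\mu\xi^\mu\in U\Big)\le Cj^{-1/2}\big(1+|U|/|h_j|\big). \tag{5}
$$

The second is that, if $|\psi|\le2$ and $\mathbb E|\psi(\xi)|\le a$ with $a\ge1/N$, then

$$
|\mathbb E\,\xi\psi(\xi)|\le Ca\sqrt{\ln N}. \tag{6}
$$

To see (6), project on a unit vector $u$ and split the expectation at $|u\cdot\xi|=2\sqrt{\ln N}$.

*First case: $s_{k^2}\le10|h_k|\sqrt{\ln N}$.* If $h_k=0$, (ii) is immediate. Otherwise split $h=h'+h''$, with $h'$ carried by the first $k^2$ coordinates. By (5) with $j=k$,

$$
\mathbb E|f(h\cdot\xi)-f(h'\cdot\xi)|\le2\operatorname{Prob}\big(|h'\cdot\xi+\zeta|\le|h''\cdot\xi|\big)\le C\sqrt{\ln N/k}.
$$

Since $F(h')$ is carried by the first $k^2$ coordinates, (6) gives (ii).

*Second case: $s_{k^2}>10|h_k|\sqrt{\ln N}$.* Some $j$ with $k\le j<k+\lceil k\ln k\rceil$ satisfies $h_{j+1}^2\le s_j^2/k$. Otherwise $s_j^2$ would shrink by a factor $1-1/k$ at each of these steps, giving $s_{k^2}^2\le s_k^2/k<h_k^2$. Take $H=\{1,\dots,j\}$.

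Add to $\zeta$ an independent variable $\zeta'$ with density proportional to $x^{-4}\sin^4(x/4|h_{k^2}|)$. Then $\mathbb E|\zeta'|\le C|h_{k^2}|$, and the characteristic function of $\zeta'$ vanishes beyond $t_2=1/|h_{k^2}|$. By (5) with $j=k^2$, and by (6), this changes $F$ by at most $C\sqrt{\ln N}/k$.

We apply (4) to the smoothed map and split the integral at $t_1=1/|h_{j+1}|\le t_2$. Let $\mu\notin H$.

For $t\le t_1$, write the trigonometric factor as $\tan(th_\mu)\prod_\rho\cos(th_\rho)$. The full product is bounded in absolute value by $e^{-t^2s_j^2/2}$. This range therefore contributes $K_0h_\mu+O(|h_\mu|^3/s_j^3)$, with $K_0$ independent of $\mu$. The error vector has norm at most $Ch_{j+1}^2/s_j^2\le C/k$.

For $t_1\le t\le t_2$, the product in (4) is bounded by $\exp(-t^2s_{k^2}^2/4)$. Since $t_1s_{k^2}\ge10\sqrt{\ln N}$ and $|h_\mu|\le s_{k^2}$, this range contributes $O(N^{-25})$ per coordinate.

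Finally, replace $K_0$ by the least-squares coefficient $K$ of $\Pi_HF$ on $\Pi_Hh$. This does not increase the error, and it gives $K\ge0$ and $|K\Pi_Hh|\le1$. ∎

For the constructions we need the first nonlinear term of the signal.

**Lemma 3.** *Let $f(x)$ be $\tanh x$ or $\operatorname{erf}(x/\sqrt2)$, so that $\omega(t)$ is $(\pi t/2)/\sinh(\pi t/2)$ or $e^{-t^2/2}$. For $s=1,3$ put*
$$a_s(r)=\frac{2}{s\pi}\int_0^\infty t^{s-1}e^{-r^2t^2/2}\omega(t)\,dt>0 .$$
*If $|h|\le3$ and $|h|_\infty\le\gamma\le1$, then*
$$F_\mu(h)=h_\mu\big[\kappa_1+\kappa_3h_\mu^2+O(\gamma^4)\big],\qquad \kappa_s=a_s(|h|)+O(\gamma^2),$$
*where $\kappa_1,\kappa_3$ do not depend on $\mu$.*

*Proof.* In (4), the range $t>1/\gamma$ contributes $O(|h_\mu|e^{-1/\gamma})$. On the rest, use $\tan x=x+x^3/3+O(|x|^5)$ and set

$$
\kappa_s=\frac2{s\pi}\int_0^{1/\gamma}t^{s-1}\prod_\rho\cos(th_\rho)\,\omega(t)\,dt .
$$

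The product differs from $e^{-t^2|h|^2/2}$ by at most $Ct^4\sum_\rho h_\rho^4\le Ct^4\gamma^2$. ∎

The last lemma says that a linear Gaussian chain forgets its initial state if its amplitude stays bounded. The linear maps are arbitrary and may be expanding. The gradual shift in the proof is borrowed from dimension-free Harnack inequalities [20].

**Lemma 4.** *Let $\Phi_1,\dots,\Phi_t$ be affine maps of $\mathbb R^p$. Starting from $y_0$, let $X_l=y_{l-1}+\sqrt v\,g_l$ and $y_l=\Phi_l(X_l)$, with independent standard Gaussian vectors $g_l$. There is a probability law $Q$, independent of $y_0$, such that for all $\psi\ge0$,*

$$
\mathbb E\Big[\psi(y_t)\exp\Big(-\frac1{2vt^2}\sum_{l<t}|y_l|^2\Big)\Big]\le\Big(\int\psi^4\,dQ\Big)^{1/4}. \tag{7}
$$

*Proof.* The weighted density of the path $x=(y_0,X_1,\dots,X_t)$ is a constant times $e^{-S(x)}$, where $S$ is quadratic. Let $B_l$ be the linear part of $\Phi_l$, and let $B_0=I$. The homogeneous part of $S$ is the positive definite form

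$$
S_0(u)=\frac1{2v}\sum_{l=1}^t\Big(|u_l-B_{l-1}u_{l-1}|^2+t^{-2}|B_{l-1}u_{l-1}|^2\Big).
$$

Let $x^*$ minimize $S$ over all paths. Let $u$ minimize $S_0$ subject to $u_0=y_0-x_0^*$. For every path $w$ with $w_0=0$,

$$
S(x^*+u+w)=S(x^*)+S_0(u)+S_0(w).
$$

The left side of (7) therefore equals

$$
Ze^{-S_0(u)}\,\mathbb E\,\psi\big(\Phi_t(x_t^*+u_t+w_t)\big).
$$

Here $w$ is Gaussian with density proportional to $e^{-S_0}$ on $\{w_0=0\}$. The constant $Z$ is the total weight when $y_0=x_0^*$, so $Z\le1$.

The path $u'_l=(l/t)u_l$ starts at $0$ and ends at $u_t$. It satisfies

$$
u'_l-B_{l-1}u'_{l-1}=\tfrac lt(u_l-B_{l-1}u_{l-1})+\tfrac1tB_{l-1}u_{l-1},
$$

so $S_0(u')\le3S_0(u)$. The likelihood ratio of $w+u'$ with respect to $w$ has $L^{4/3}$ norm $e^{S_0(u')/3}\le e^{S_0(u)}$. Hölder's inequality gives (7), with $Q$ the law of $\Phi_t(x^*_t+w_t)$. ∎

## IV. Results

### A. Arbitrary rules

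**Theorem 1.** *There is an absolute constant $C$ such that, for every $T\ge0$, $L\ge1$ and $p\le N^2$, every rule and every encoding of the input,*

$$
I(W;m_L)\le C\Big(\frac NL+N^{2/3}\ln^2N\Big).
$$

*Proof.* For $L=1$, Eq. (2) gives the bound $N\ln2$. Let $L\ge2$ and put $t=\min(L-1,\lfloor k/\ln N\rfloor)$. It suffices to find one law $Q$ such that $D(m_L\|Q)$ obeys the bound for every fixed $m_0$.

Write $F_l=F(A_lm_l)$ and $X_l=m_l+g_l/(k\sqrt N)$, with independent standard Gaussian vectors $g_l$. The network does not use these vectors.

*Step 1: describing a layer by an affine map.* For $1\le l\le t$ we assign to $m_l$ a symbol $z_l$ from a finite alphabet that depends only on $A_l$. Each symbol determines an affine map $\Phi_z$.

If case (ii) of Lemma 2 holds for $h=A_lm_l$, the symbol is called *terminal*. It is the vector $b$ obtained by keeping the coordinates of $F_l$ in $H$ and rounding them to multiples of $1/N$. We set $\Phi_z\equiv b$. There are at most $\exp(Ck^2\ln N)$ such symbols.

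Otherwise the symbol is called *regular*. Take $H,K$ from case (i). For each $H$, fix a singular value decomposition $\Pi_HA_l=\sum_jd_ju_jw_j^{\mathsf T}$. Define

$$
\bar d_j=\min\big(k,\,N^{-3}\lfloor N^3Kd_j\rfloor\big),\qquad
\Gamma=\sum_j\bar d_ju_jw_j^{\mathsf T},\qquad
\phi=k^{-2}\sum_j\bar d_j^{\,2}.
$$

Then $|\Gamma m_l|\le1$. Call the pair $(H,(\bar d_j))$ the *type*. For fixed $H$, each $\bar d_j$ is nondecreasing in $K$, so the vector $(\bar d_j)$ takes at most $1+pkN^3$ values. There are therefore at most $\exp(Ck\ln^2N)$ types, whatever the size of $A_l$.

Let $B$ be the part of $\Gamma$ with $\bar d_j<k$. Let $V$ be spanned by the coordinate vectors in $H$ and the $u_j$ with $\bar d_j=k$. Then $\dim V\le k\ln N+\phi$.

The vector $F_l-Bm_l$ has norm at most $2$. By Lemma 2(i) and $|m_l|\le N$, it lies within $C\sqrt{\ln N}/k$ of $V$. For each type, fix a $1/N$-net of the ball of radius $2$ in $V$, with at most $(5N)^{\dim V}$ points. Choose $b$ in this net with

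$$
|F_l-Bm_l-b|^2\le Ck^{-2}\ln N. \tag{8}
$$

The symbol consists of the type and $b$, and $\Phi_z(x)=Bx+b$.

Define a probability $\mathsf w$ on the alphabet as follows. Half of the mass is uniform on the terminal symbols. The other half is uniform on types, and then uniform on the net of each type. Put

$$
y_0=F_0,\qquad y_l=\Phi_{z_l}(X_l),\qquad
\mathcal C_l=\ln\frac1{\mathsf w(z_l)}+N|F_l-y_l|^2 .
$$

*Step 2: the cost $\mathcal C_l$.* For a terminal symbol, Lemma 2(ii) gives

$$
\mathcal C_l\le Ck^2\ln^2N. \tag{9}
$$

For regular symbols we must bound $\phi$. Set $\Gamma=0$ and $\phi=0$ in the terminal case. For a fixed type, and $x\sim\mathcal N(y,vI)$ with any mean $y$,

$$
\mathbb E\exp\Big(-\frac{|\Gamma x|^2}{2vk^2}\Big)\le\prod_j\big(1+\bar d_j^{\,2}/k^2\big)^{-1/2}\le e^{-\phi/4}.
$$

Let $U(x)$ be the maximum over types, including the zero type, of $\phi/4-|\Gamma x|^2/(2vk^2)$. Recall the Donsker–Varadhan inequality

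$$
\mathbb E_{\mathbb P}U\le D(\mathbb P\|\mathbb P')+\ln\mathbb E_{\mathbb P'}e^U .
$$

Applied conditionally on $m_{l-1}$, together with Lemma 1(a), it gives $\mathbb EU(X_l)\le Ck\ln^2N$.

For the type actually assigned to $m_l$, we have $\mathbb E(|\Gamma X_l|^2\mid m_l)\le1+\phi/N$. Hence

$$
\mathbb EU(X_l)\ge\Big(\frac14-\frac1{2k^2}\Big)\mathbb E\phi-\frac k2,
$$

and so $\mathbb E\phi\le Ck\ln^2N$. Also $\mathbb E(N|B(X_l-m_l)|^2\mid m_l)\le\phi$. With (8), this gives

$$
\mathbb E[\mathcal C_l;\ z_l\text{ regular}]\le Ck\ln^3N. \tag{10}
$$

*Step 3: comparison with linear chains.* Let $t_*$ be the first $l$ with a terminal symbol, or $t$ if there is none. Let $\mathbb P$ be the law of $(X_1,z_1,\dots,X_{t_*},z_{t_*},m_{t_*+1},\dots,m_L)$.

Define a second law $\mathbb P'$ on the same space. The symbols are drawn independently from $\mathsf w$, with the same stopping rule. For $l\le t_*$, draw $X_l$ from $\mathcal N(y_{l-1},vI)$ and put $y_l=\Phi_{z_l}(X_l)$. Then draw $m_{t_*+1}$ from $\pi_{y_{t_*}}$ and continue with the true chain.

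We use the chain rule, bounding each term by convexity after conditioning on the entire past, including the $m_l$. At most one terminal symbol occurs. Lemma 1, (9) and (10) give

$$
D(\mathbb P\|\mathbb P')\le Ct\ln N+C\,\mathbb E\sum_{l=1}^{t_*}\mathcal C_l\le Ck^2\ln^2N .
$$

Put $\Omega=(2vt^2)^{-1}\sum_{l<t_*}|y_l|^2$. Since $|y_l|^2\le2+2|F_l-y_l|^2$,

$$
\mathbb E_{\mathbb P}\Omega\le N/t+Ck^2\ln^2N .
$$

Now fix the symbols under $\mathbb P'$. If the last one is terminal, the law of $m_L$ does not depend on $m_0$. Otherwise Lemma 4 applies. Averaging over symbols and using Jensen's inequality, we obtain a law $Q$, independent of $m_0$, such that

$$
\mathbb E_{\mathbb P'}e^{\psi(m_L)/4-\Omega}\le\Big(\int e^\psi dQ\Big)^{1/4}
$$

for every bounded $\psi$. The Donsker–Varadhan inequality then gives

$$
\mathbb E_{\mathbb P}\psi(m_L)-\ln\int e^\psi dQ\le4D(\mathbb P\|\mathbb P')+4\,\mathbb E_{\mathbb P}\Omega .
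$$

The supremum of the left side over $\psi$ is $D(m_L\|Q)$. The right side is at most $C(N/L+k^2\ln^2N)$. ∎

### B. An optimal sequential rule

In the rest of this section, $1\le L\le\exp(N^{1/10})$ and $\lambda=\ln(NL)$.

**Theorem 2.** *For every $T\ge0$ there are a layer-independent rule and an integer*

$$
n\ge c\max\big\{(N/\lambda)^{2/3},\ N/(\lambda L)\big\}
$$

*with the following property. Every word in $\{\pm1\}^n$ can be encoded in the input so that, with probability at least $1-1/N$, it is spelled by the signs of $n$ specified overlaps on layer $L$. The rule has $O(n)$ patterns if $T>0$, and $O(N^{4/3})$ patterns if $T=0$.*

By Fano's inequality, $I(W;m_L)\ge cn$ for a uniformly random word. Theorem 1 is therefore sharp up to logarithmic factors at every polynomial depth.

The idea is as follows. Each of $n$ overlaps of size $n^{-1/2}$ survives the noise for about $N/n$ layers. If $q$ of them are raised to size $q^{-1/2}$, their cubic response $q^{-3/2}$ exceeds the noise as long as $q\ll N^{1/3}$. This response can be isolated and used to restore them. Every overlap is restored in time if $n/q\ll N/n$.

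*The construction.* For $T>0$ we absorb the temperature in the rule and take $f=\tanh$. For small constants $\theta,\delta$, let

$$
q=\lfloor(\delta N/\lambda)^{1/3}\rfloor,\qquad q^2\le n\le q^3,\qquad \tau=10q^3/n\le10q .
$$

The network will carry a *state* $(r,x)\in\mathbb R\times\mathbb R^n$. We call $y_j=x_j/r$ the value of register $j$.

A *program* prescribes one step per layer. In each step, at most $q$ registers are overwritten by outputs of the gates

$$
R(y_i)=\tfrac12(3y_i-y_i^3),\qquad \mathrm{NAND}(y_i,y_j)=\tfrac12(1-y_i-y_j-y_iy_j).
$$

The other registers are kept, and the registers may then be permuted.

The identity

$$
rx_ix_j=\frac1{24}\sum_{s,s'=\pm1}ss'(r+sx_i+s'x_j)^3 \tag{11}
$$

shows that a step needs the cubes of at most $4q$ linear forms $\ell$ in the state. Define the vector $h$ by the following coefficients:

- $r/\sqrt n$ on each of $n$ reference patterns;
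- $\theta x_j/\sqrt n$ on the $j$th of $n$ register patterns;
- $\theta\ell/\sqrt q$ and $2\theta\ell/\sqrt q$ on two patterns $\ell',\ell''$ reserved for each form $\ell$.

From the overlaps $m$ on the layer that receives $h$, form

$$
r'=\frac{\sum_{\mu\in\text{ref}}m^\mu}{a_1(1)\sqrt n},\qquad
\tilde x_j=\frac{\sqrt n\,m^j}{a_1(1)\theta},\qquad
[\ell^3]=\frac{q^{3/2}(m^{\ell''}-2m^{\ell'})}{6a_3(1)\theta^3}. \tag{12}
$$

The new state has reference $r'$. A kept register gets $\tilde x_j$. An overwritten register gets

$$
\tfrac12(3\tilde x_i-[x_i^3])\qquad\text{or}\qquad\tfrac12(r'-\tilde x_i-\tilde x_j-[rx_ix_j]),
$$

with the last bracket defined through (11).

The new state is linear in $m$, and the next $h$ is linear in the new state. The composition of these two maps is the matrix $A_l$.

*Zero temperature.* For $T=0$ we add $Nq$ source patterns and $Nq$ sink patterns. Sources have coefficient zero in $h$, and the input is taken independent of them. Their overlaps are then independent averages of $N$ fair signs. The coefficient of each sink is $q^{-1/2}$ times the preceding overlap with its source.

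Put $\epsilon_0=C\sqrt{\lambda/(Nq)}$. By Bernstein's inequality, with probability at least $1-N^{-2}$ the following holds on all layers: the sink coefficients are bounded by $\epsilon_0$, and their squares sum to $1+O(\epsilon_0)$.

By the Berry–Esseen theorem, averaging over the sinks replaces $\operatorname{sgn}x$ by $\operatorname{erf}(x/\sqrt2)+O(\epsilon_0)$, uniformly in $x$. By Bessel's inequality, the mean of the other overlaps is the one for $f(x)=\operatorname{erf}(x/\sqrt2)$, up to a vector of norm $O(\epsilon_0)$. We use this $f$ to define $a_1,a_3$.

**Lemma 5.** *Given $\Delta,r_0\in(0,1)$, there are $\theta,\delta>0$ and $l_0$ with the following property. Take any program and any initial state with $r_0\le r\le1$ and $|y|_\infty\le2$. With probability at least $1-1/N$, the following hold up to and including the first layer on which $|y|_\infty>2$:*

1. *$r_0/2\le r\le2$, and $|r-1|\le\Delta$ after $l_0$ steps.*
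2. *A register kept for at most $\tau$ consecutive steps changes its value by at most $\Delta$.*
3. *After $l_0$ steps, each gate is evaluated with error at most $\Delta$.*

*If initially $r=1$, one can take $l_0=0$.*

*Proof.* We stop the process when $r$ leaves $[r_0/2,2]$, when $|y|_\infty>2$, or when the estimates on the sinks fail. Until then, $|h|^2=r^2(1+O(\theta^2))$ and $|h|_\infty\le C/\sqrt q$.

Put $g=\kappa_1/a_1(1)$. By Lemma 3, the three quantities in (12) have conditional means

$$
gr+O(q^{-2}),\qquad gx_j+O(q^{-2}),\qquad \frac{\kappa_3}{a_3(1)}\ell^3+O(\theta^{-2}q^{-1}).
$$

Their fluctuations are sub-Gaussian, with scales of order

$$
N^{-1/2},\qquad\theta^{-1}\sqrt{n/N},\qquad\theta^{-3}\sqrt{q^3/N}.
$$

At $T=0$ the means have further errors, of order $\sqrt{\lambda/q}$ times these scales. By a union bound, outside an event of probability $N^{-2}$, every fluctuation is at most $C\sqrt\lambda$ times its scale.

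It follows that $r'=\varphi(r)+O(\theta^2)+o(1)$, where $\varphi(r)=ra_1(r)/a_1(1)$. The function $a_1$ is strictly decreasing. The function

$$
ra_1(r)=\frac2\pi\int_0^\infty e^{-t^2/2}\omega(t/r)\,dt
$$

is strictly increasing. So $\varphi(r)$ lies strictly between $r$ and $1$ whenever $r\ne1$. For small $\theta$ this proves the first claim, with any tolerance $\Delta'$ in place of $\Delta$.

The gate errors are then $O(\Delta'+\theta^2+\theta^{-3}\sqrt\delta)+o(1)$. Choosing $\Delta'$, $\theta$ and $\delta$ small, in that order, proves the third claim.

For a kept register, $y_j'-y_j=Z/r'$ with $Z=\tilde x_j-y_jr'$. The common gain $g$ cancels in the conditional mean $\bar Z$ of $Z$. Since $r'=gr+O(\sqrt{\lambda/N})$,

$$
y_j'-y_j=\frac{Z-\bar Z}{gr}+O\Big(q^{-2}+\frac{\lambda\sqrt n}N+\sqrt{\frac{\lambda n}{Nq}}\Big),
$$

where constants now depend on $\theta$ and $r_0$.

Because $\lambda n\tau\le10\delta N$ and $\tau\le10q$, the error terms sum over $\tau$ steps to $O(\sqrt\delta)+o(1)$. The first term is a sub-Gaussian martingale difference. By Azuma's inequality and a union bound, its sums over all registers and all stretches of at most $\tau$ steps are $O(\sqrt{\lambda\tau n/N})=O(\sqrt\delta)$, outside an event of probability $N^{-2}$. Decreasing $\delta$ proves the second claim. ∎

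*Proof of Theorem 2.* Take $\Delta=10^{-3}$. To encode a word $W$, draw $\sigma(0)$ with the smooth function $f$ above and the field belonging to the state $(1,W)$.

If $L\le q$, take $n=\lfloor q^3/L\rfloor$ and keep every register. Then $\tau\ge L+1$, and Lemma 5 shows that the signs are preserved.

If $L>q$, take $n=q^2$. At every step, apply $R$ to the first $q$ registers and shift all registers cyclically by $q$. The rule is layer independent, and each register is restored once in $q$ steps. For $|e|\le1$,

$$
|R(\pm1+e)\mp1|\le2e^2. \tag{13}
$$

An error of at most $2\Delta$ after a restoration grows to at most $3\Delta$ before the next one. It then returns to at most $18\Delta^2+\Delta\le2\Delta$. By induction, all values stay within $3\Delta$ of the correct signs. The register overlaps therefore spell $W$ in a known order. ∎

*Circuits.* The construction also computes. A *level* is a map of $\{\pm1\}^{q^2}$ to itself in which each output is a copy of one input or the NAND of two.

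Take $n=2q^2$, split into two banks, and $\Delta\le10^{-3}$. In $q$ steps, write the outputs of the level into the second bank, using $R$ for copies. In $q$ more steps, write them back into the first bank through $R$. Every register is overwritten once in $2q\le\tau$ steps.

An error of $2\Delta$ in the first bank is at most $3\Delta$ when read. The error in the second bank is then at most $9\Delta$ when read. By (13), the error written back is at most $162\Delta^2+\Delta\le2\Delta$. The network thus evaluates any circuit of width $q^2$ at a rate of one level per $2q$ layers.

### C. Superextensive loading

**Theorem 3.** *Fix $T\ge0$, $m_*\in(0,1]$ and $\varepsilon\in(0,\frac1{10})$. Let $N^{1/3}\ln^2N\le L\le\exp(N^{1/10})$, and let $P\ge N$ be a power of two with*

$$
P=o\big(N^{5/3}\lambda^{-2/3}/\ln N\big).
$$

*For large $N$ there is a layer-dependent rule, on $P$ memory patterns and $O(N^{4/3})$ auxiliary patterns, with the following property. Let $\mu$ be any memory. Let the input have overlap at least $m_*$ with $\xi^\mu(0)$, and let it be generated from this pattern independently of all the others. Then, with probability at least $1-\varepsilon$,*

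$$
m_L^\mu>2|m_L^\rho|\qquad\text{for every memory }\rho\ne\mu .
$$

*Proof.* We use the circuit construction with $r_0=\varepsilon^2$ and with $\Delta$ small in terms of $\varepsilon$ and $m_*$.

*Loading the registers.* Index the memories by $\mathbb F_2^d$, where $P=2^d$. Choose a power of two $G$ in $(q^2/200,q^2/100]$. Then $G\le P\le G^3$, so three windows of $\log_2G$ digits cover all $d$ digits.

For a window $i$ and a string $a$, let $u_{ia}$ be the sum of $m_0^\rho$ over the $P/G$ memories whose digits in window $i$ form $a$. By Hoeffding's inequality, with probability $1-o(1)$, all these sums satisfy

$$
u_{ia}=m_0^\mu\,\mathbf 1\{\mu|_i=a\}+O\Big(\sqrt{\frac{P\ln N}{GN}}\Big).
$$

The error is $o(1)$ by the assumption on $P$.

The network has no bias field, so we obtain the reference from a fluctuation. Reserve one more auxiliary pattern, and let $r$ be $\varepsilon\sqrt N$ times its overlap with the input. By the central limit theorem, $\varepsilon^2\le|r|\le1$ with probability at least $1-0.9\varepsilon$. The dynamics is odd, so Lemma 5 also applies to negative $r$, with the whole state reversed.

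Initialize $6G$ registers of the first bank by

$$
x_{ias}=\tfrac14\varepsilon^2(2s\,u_{ia}-m_*r),\qquad s=\pm1,
$$

and all other registers by $x_j=r$. This state is linear in $m_0$, so it defines $A_0$.

All values satisfy $\varepsilon^2m_*/5\le|y_j|\le1$. Moreover, $y_{ias}>0$ exactly when $\mu|_i=a$ and $s=\operatorname{sgn}r$.

Keep all registers for $l_0$ steps, and then run identity levels. Under $R$, the fixed points $\pm1$ attract the intervals $\pm(0,\sqrt3)$. For small $\Delta$, a bounded number of levels therefore brings every value within $2\Delta$ of its sign.

*Computing a codeword.* Choose distinct characters $\chi_1,\dots,\chi_G$ of $\mathbb F_2^d$ with

$$
\Big|\sum_j\chi_j(\rho)\Big|\le G/4\qquad\text{for all }\rho\ne0 .
$$

Such a choice exists: by Hoeffding's inequality for sampling without replacement, a random choice fails with probability at most $2Pe^{-G/32}$.

The sign of $r$ and each digit of $\mu$ are disjunctions of at most $2G$ of the stored bits. We compute them one after another by binary trees, in $O(d^2)$ levels. In $O(d)$ further levels we compute the $G$ values $(\operatorname{sgn}r)\chi_j(\mu)$ in parallel.

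This circuit has width at most $q^2$. It takes $O(qd^2)=o(N^{1/3}\ln^2N)$ layers. We then run identity levels up to layer $L-1$, where $|x_j-\chi_j(\mu)|\le5\Delta$ for $j\le G$.

*The last layer.* Give the memories the coefficients

$$
h_\rho=(PG)^{-1/2}\sum_{j\le G}\chi_j(\rho)x_j .
$$

Give coefficient zero to all auxiliary patterns other than the sinks. By orthogonality of characters, $|h|\le2$. Also $|h|_\infty=o(1)$, and

$$
h_\mu\ge0.9\sqrt{G/P},\qquad |h_\rho|\le0.3\sqrt{G/P}\quad(\rho\ne\mu).
$$

By Lemma 3 and the sub-Gaussian bound, with probability $1-o(1)$,

$$
m_L^\rho=\big(a_1(|h|)+o(1)\big)h_\rho+O\big(\sqrt{\ln N/N}\big)
$$

for all memories $\rho$. Since $\ln N/N=o(G/P)$, the theorem follows. ∎

## V. Discussion and conclusions

For at most $N^2$ patterns and polynomial depth, Theorems 1 and 2 determine, up to logarithms, the largest memory that a rule of the form (1) can give the layered network. It falls as $N/L$ until the depth reaches about $N^{1/3}$, and it then stays near $N^{2/3}$. The two proofs identify the same cause. One layer can act nonlinearly on only about $N^{1/3}$ overlaps while preserving the rest, and the rest diffuse. The upper bound controls the correlated noise of Ref. [6] for every matrix without solving its hierarchy.

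The rule that attains the bound at large depth is built largely from objects that appear in that work. A symmetric mixture state fixes the gain, and a family of pattern sequences carries the message. The new element is a small block that is coupled to the sequences and restores their contents.

Theorem 3 shows that saturation at a finite load $p/N$ is not forced by pairwise, bilinear synapses, when recall is judged by the largest overlap. The correct overlap is only of order $\sqrt{G/P}$, so the theorem gives identification of the pattern and not its reconstruction unit by unit. We have not proved that the exponent $5/3$ is optimal, nor that it can be reached by a layer-independent rule. All three theorems use the independence of the patterns on different layers, and we make no claim about recurrent networks.
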